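# Nonexistence of a Semidefinite Form for Damped Atomic Norm Minimization and Its Relation to Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Atomic norm minimization (ANM) for undamped sinusoids can be solved without a grid because it is a semidefinite program (SDP). No such form has been available for finite records of damped sinusoids, which led Li, Mansour and Wakin to use the nuclear norm instead. We prove that none exists for their model. For every record length $M\ge6$, every number of channels and every range $[\rho,1]$ of damping factors with $\rho<1$, every semidefinite relaxation, of any size, has a strict gap on a five-mode signal that ANM itself decomposes correctly. We then identify two separate causes. One is joint sparsity: with two or more channels and a long enough record, no SDP exists even if growing modes are allowed. The other is the stability constraint. With one channel and unrestricted poles, we construct an exact SDP of size $O(M^5\log M)$.

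**Keywords:** Spectral estimation, damped sinusoids, atomic norm minimization, semidefinite representation, dual polynomial.

## 1 Introduction

This paper concerns convex methods for finding the frequencies and damping factors in a sum of a few damped sinusoids. Without damping, the standard convex method is ANM [2–6]. It minimizes the total amplitude over all decompositions of the data, and it locates the frequencies at the peaks of a dual polynomial. Although the dictionary is continuous, the problem is exactly a finite SDP.

Li, Mansour and Wakin [1] attribute the restriction of ANM to undamped signals to its reliance on this SDP. They handle damping by nuclear norm minimization (NNM), whose dual polynomial they relate to MUSIC. The nuclear norm, however, ignores the exponential structure of the modes. Their work thus leaves a basic question: does the atomic norm of their damped atoms have an SDP form that has not yet been found?

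We show that it does not, however slight the permitted damping. The failure is already visible on signals with five modes. We also show that damping alone is not the cause. For a single channel, the obstruction comes from the requirement that modes must not grow, and removing that requirement gives an exact SDP of polynomial size. Table 1 summarizes the results.

**Table 1.** Existence of an exact SDP for the atomic norm.

| Damping factors | One channel | Two or more channels |
|---|---|---|
| $r=1$ | yes [3, 4] | yes [5, 6] |
| $\rho\le r\le1$, with $\rho<1$ | **no**, for $M\ge6$ | **no**, for $M\ge6$ |
| $0\le r\le\infty$ | **yes**, of size $O(M^5\log M)$ | **no**, for large $M$ |

Section 2 defines the models and Section 3 reviews earlier work. Section 4 states the results, Section 5 proves them, and Section 6 lists what remains open.

## 2 Signal Models

A mode with damping factor $r$ and frequency $f$ has the pole $z=re^{2\pi if}$. Let $M\ge2$ and $d=M-1$, and set
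$$v(z)=[1\ z\ \cdots\ z^d]^\top,\qquad w(t)=1+t+\dots+t^d,\qquad a(z)=\frac{v(z)}{\sqrt{w(|z|^2)}}.$$
For $|z|\le1$ these are the unit-norm atoms of [1]. We put $a(\infty)=[0\ \cdots\ 0\ 1]^\top$, and write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $\mathbb A_\rho=\{z:\rho\le|z|\le1\}$.

### 2.1 Single and multiple measurement vector settings

The data from $N$ channels form the $M\times N$ matrix
$$X=\sum_{k=1}^Kc_k\,a(z_k)\phi_k^H,\qquad c_k>0,\quad \|\phi_k\|_2=1. \tag{1}$$
The single measurement vector (SMV) setting is $N=1$, and the multiple measurement vector (MMV) setting is $N\ge2$. We call each matrix $a(z)\phi^H$ with $\|\phi\|_2=1$ an atom.

### 2.2 Atomic norms and semidefinite norms

For an infinite closed set $\mathcal Z\subseteq\widehat{\mathbb C}$, the atomic norm $\|X\|_{\mathcal Z}$ is the minimum of $\sum_kc_k$ over all decompositions (1) with poles in $\mathcal Z$. The model of [1] corresponds to $\mathcal Z=\mathbb A_0$. Under the pairing $\langle X,Q\rangle=\operatorname{Re}\operatorname{Tr}(Q^HX)$, the dual norm is
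$$\max_{z\in\mathcal Z}\|Q^Ha(z)\|_2 .$$
The function $Q^Ha(z)$ is the dual polynomial.

A norm is *semidefinite* if its unit ball is a linear image of the solution set of a linear matrix inequality (LMI) of some finite order. This property passes to the dual norm. A *semidefinite relaxation* of $\|\cdot\|_{\mathcal Z}$ is a semidefinite norm $\|\cdot\|_{\rm S}\le\|\cdot\|_{\mathcal Z}$. The nuclear norm is one example.

## 3 Prior Work

### 3.1 Semidefinite forms for curves of poles

The Toeplitz SDP for the unit circle appears in [3–6]. Chao and Vandenberghe [7] extend it to lines, circles and their segments. Scheiderer [13] proves that closed convex hulls of one-dimensional semialgebraic sets always have SDP forms. These results do not cover a two-dimensional region of poles.

### 3.2 Convex methods for damped signals

Atomic norms over a disk of poles were introduced for system identification in [8]. They are computed by discretizing or randomly sampling the disk [8, 9]. The nuclear norm [1] and the Hankel nuclear norm [10] are semidefinite substitutes. Sum-of-squares hierarchies apply to multiparameter dictionaries [11, 12], but do not by themselves provide one level that is exact for all inputs.

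### 3.3 Obstructions to semidefinite representation

Scheiderer [14] found the first convex semialgebraic sets without an SDP form, including the convex hulls of some surfaces. His method zooms in on a generic point until a nonnegative polynomial appears that is not a sum of squares. Fawzi [15] applied it to separable quantum states. Bodirsky, Kummer and Thom [16] treated the copositive cone using polynomials that are not sums of squares even with fractional exponents.

Our negative results use both ideas. They do not follow from these theorems, because $1-\|Q^Ha(z)\|_2^2$ is far from an arbitrary nonnegative function. Indeed, Theorem 4.3 shows that the SMV dictionary on the whole sphere has no obstruction. Our polynomial $H_1$ below resembles an example of Stengle [18]. Our positive result completes a square along a curve of minimizers, a device familiar from Fefferman and Phong [19].

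## 4 Main Results

### 4.1 Nonexistence of an exact SDP

**Theorem 4.1.** *Let $M\ge6$, $N\ge1$ and $0\le\rho<1$. Let $\|\cdot\|_{\rm S}$ be any semidefinite relaxation of $\|\cdot\|_{\mathbb A_\rho}$. There are five distinct poles $z_k\in\mathbb A_\rho$, three undamped and two damped, and unit vectors $\phi_k$, with the following property. For all $c_1,\dots,c_5>0$, the decomposition (1) is the unique one attaining $\|X\|_{\mathbb A_\rho}$, but*
$$\|X\|_{\rm S}<\|X\|_{\mathbb A_\rho}=c_1+\dots+c_5 .$$
*In particular, $\|\cdot\|_{\mathbb A_\rho}$ is not semidefinite.*

Thus ANM has a dual polynomial that interpolates the five vectors $\phi_k$, while the SDP has none. The theorem applies to every level of every semidefinite hierarchy of relaxations.

In the MMV setting, enlarging the set of poles does not help.

**Theorem 4.2.** *There is an absolute constant $M_0$ such that, for $M\ge M_0$ and $N\ge2$, the norm $\|\cdot\|_{\mathcal Z}$ is not semidefinite for any closed set $\mathcal Z\subseteq\widehat{\mathbb C}$ that contains some $\mathbb A_\rho$ with $\rho<1$.*

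Both theorems concern exactness, and neither prevents approximation on a grid. The five poles in Theorem 4.1 lie close together, at a scale that depends on the SDP.

### 4.2 An exact SDP without the stability constraint

Let $N=1$. We use a small absolute constant $\delta>0$ and a degree bound $D$.

For $|z_c|\le1$, put $\ell=1-|z_c|+1/M$. The *cell* centered at $z_c$ is the axis-parallel square of half-side $\delta\ell$. Fix a cover of the closed unit disk by $O(M)$ cells. Such a cover exists because the ring where $\ell\asymp2^{-k}$ needs $O(2^k)$ cells.

Each cell lies in the image of each of the following charts, where $y\in[-1,1]$:

- the Cartesian charts $z=z_c+\delta\ell(x+iy)$ and $z=z_c+\delta\ell(y+ix)$, with $x\in[-1,1]$;
- if $|z_c|>1/4$, the polar chart $z=(|z_c|+2\delta\ell y)e^{ix}$, with $x\in\mathbb R/2\pi\mathbb Z$.

The *cone of a chart* consists of the functions
$$\sum_{k=0}^{2d}\sum_{\pm}(1\pm y^k)\,[1\ \ y]\,S_{k,\pm}(x)\,[1\ \ y]^\top . \tag{2}$$
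Here each $S_{k,\pm}$ is a real symmetric $2\times2$ matrix polynomial of degree at most $D$ that is positive semidefinite on the range of $x$. In the polar chart it is a trigonometric polynomial. By the matrix Fejér–Riesz theorem [20], each such condition is represented by an LMI of order $O(D)$.

Let $\mathcal C_c$ be the sum of the cones of these charts, viewed as functions on the cell. Let $J$ be the matrix that reverses coordinates. Consider the constraints
$$\begin{bmatrix}T&Q\\Q^H&1\end{bmatrix}\succeq0,\qquad v^H(I-T)v\in\mathcal C_c,\quad v^H(I-JTJ)v\in\mathcal C_c\quad\text{for every cell}. \tag{3}$$
The memberships are imposed by matching coefficients of polynomials in $|z|$ and $(z/|z|)^{\pm1}$.

**Theorem 4.3.** *There are absolute constants $\delta,C>0$ such that, with $D=\lceil CM^3\log M\rceil$, a vector $Q\in\mathbb C^M$ satisfies $\max_{z\in\widehat{\mathbb C}}|Q^Ha(z)|\le1$ if and only if (3) holds for some $T$. This SDP has $O(M^2)$ blocks, each of order $O(M^3\log M)$.*

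Suppose that only the entries of $X$ in a set $\Omega$ are observed. Maximizing $\langle X,Q\rangle$ subject to (3), with $Q$ supported on $\Omega$, is then exactly the dual of ANM over $\widehat{\mathbb C}$. All poles of an optimal decomposition lie where $|Q^Ha(z)|=1$. If those poles lie in the closed unit disk, the decomposition is also optimal over $\mathbb A_0$.

## 5 Proofs

### 5.1 Proof for Theorem 4.1

We first construct a polynomial that is determined by five zeros and is not a sum of squares. We then show that an SDP forces certain limits of dual polynomials to be sums of squares. Finally, we realize our polynomial as such a limit.

#### A model polynomial

Give $x$ weight $1$ and $Y$ weight $3$. Let $\Sigma_n$ be the cone of sums of squares of real polynomials in $x$ and $Y^{1/n}$ of weighted degree at most $3$, on the half-plane $Y\ge0$. This cone is closed.

For $t\ge1$, set $t_0=(t+t^{-1})/2$ and
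$$s(x)=x^3-x,\qquad b_t(x)=2(t_0-2t)x^2+2t_0t^2,\qquad H_t(x,Y)=Y^2+b_t(x)Y+s(x)^2 .$$

**Lemma 5.1.**

(a) *For $t>1$, $H_t$ is nonnegative on $Y\ge0$, and its zeros there are $(0,0)$, $(\pm1,0)$ and $(\pm t,s(t))$. At the first three, $\partial_YH_t>0$ and $\partial_x^2H_t>0$. At the last two, the Hessian is positive definite.*

(b) *Every polynomial in $x,Y$ of weighted degree at most $6$ that is nonnegative on $Y\ge0$ and vanishes at these five points is a multiple of $H_t$.*

(c) *For each $n$, we have $H_t\notin\Sigma_n$ for all $t$ close enough to $1$.*

*Proof.* (a) We have
$$H_t=(Y-|s|)^2+(b_t+2|s|)Y,\qquad b_t+2s=2(x+t_0)(x-t)^2 .$$
Where $s\ge0$, we have $x\ge-1>-t_0$. Since $b_t+2|s|$ is even, it is positive except at $x=\pm t$. All claims follow from these formulas.

(b) Write the polynomial as $H=\alpha Y^2+b(x)Y+c(x)$, with $\deg b\le3$ and $\deg c\le6$. Since $c\ge0$ vanishes at $0,\pm1$, it is a multiple of $s^2$. The gradient of $H$ vanishes at both interior zeros. Hence $H(t,Y)=\alpha(Y-s(t))^2$, and so $c=\alpha s^2$. It follows that $H-\alpha H_t=(b-\alpha b_t)Y$. The cubic $b-\alpha b_t$ has double zeros at $\pm t$, so it vanishes.

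(c) By closedness it suffices to treat
$$H_1=Y^2+2(1-x^2)Y+x^2(1-x^2)^2 .$$
Suppose $H_1=\sum_lh_l^2$, where $h_l=\sum_{0\le\alpha\le1}p_{l,\alpha}(x)Y^\alpha$ and $\deg p_{l,\alpha}\le3(1-\alpha)$.

Since $H_1(\pm1,Y)=Y^2$, we have $p_{l,\alpha}(\pm1)=0$ for $\alpha<1$. The degree bound then gives $p_{l,\alpha}=0$ for $1/3<\alpha<1$. If an exponent in $(0,1/3]$ occurs, let $\alpha$ be the largest. The coefficient of $Y^{2\alpha}$ in $H_1$ is then $\sum_lp_{l,\alpha}^2\ne0$, which is false.

So the $h_l$ are ordinary polynomials, and $H_1\ge0$ on all of $\mathbb R^2$. This contradicts $H_1(0,-1)=-1$. ∎

#### What an SDP implies

Write $z=e^{i\tau}$ with $\tau=\theta+iy$, so that the unit disk corresponds to $y\ge0$. Index coordinates by $\mathcal K=\{-d/2,-d/2+1,\dots,d/2\}$, and put
$$\omega(y)=\frac1M\sum_{k\in\mathcal K}\cosh2ky,\qquad \tilde a(\tau)=\frac{(e^{ik\tau})_{k\in\mathcal K}}{\sqrt{M\omega(y)}},\qquad G_Q(\theta,y)=-\log\|Q^H\tilde a(\tau)\|_2 .$$
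The vector $\tilde a(\tau)$ equals $a(z)$ up to a phase. With $\beta^2=(M^2-1)/12$, the mean of $k^2$ over $\mathcal K$, we have $\frac12\log\omega(y)=\beta^2y^2+O(y^4)$.

We use two published facts.

- **(F1)** If $B$ is the unit ball of a semidefinite norm, there is a finite-dimensional space $\mathcal U$ of real semialgebraic functions on $B$ such that every affine function nonnegative on $B$ is a sum of squares from $\mathcal U$. This is [14, Theorem 3.4], composed with a semialgebraic section as in [14, Remark 3.5].
- **(F2)** A bounded semialgebraic function on one side $\{y>0\}$ of a smooth semialgebraic hypersurface $\{y=0\}$ has a Puiseux expansion at generic boundary points. That is, for some $m$ and near each point of a dense open subset of the hypersurface, it is an analytic function of $y^{1/m}$ and of the coordinates along the hypersurface [17].

**Lemma 5.2.** *Let $B$ be the unit ball of a semidefinite norm, and suppose that $B$ contains all atoms with poles in $\mathbb A_\rho$, where $\rho<1$. Fix a unit vector $\phi_0$. After transforming $B$ by a map $X\mapsto\operatorname{diag}(e^{ik\theta_0})XU$ with $U$ unitary, there is an $n$ with the following property.*

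*Let $\nu\in\{1,2\}$ and $\lambda>0$. Along a sequence $\varepsilon\to0$, let $Q_\varepsilon$ lie in the polar of $B$, with $Q_\varepsilon^H\tilde a(0)\to\phi_0$. Let $\eta_\varepsilon\to0$ satisfy $\eta_\varepsilon\ge c\varepsilon^6$ for some $c>0$. If*
$$\eta_\varepsilon^{-1}G_{Q_\varepsilon}\big(\varepsilon x,\lambda(\varepsilon^3Y)^{1/\nu}\big)\to H(x,Y)$$
*locally uniformly on $Y\ge0$, then $H\in\Sigma_n$.*

*Proof.* Every function used in a sum of squares in (F1) is bounded, so we may assume that all functions in $\mathcal U$ are bounded. Restrict them to the atoms $\tilde a(\theta+iy)\phi^H$, which depend semialgebraically on $(e^{i\theta/2},e^{-y},\phi)$.

By (F2), these restrictions are analytic in $(\theta,y^{1/m},\phi)$ near some point with $y=0$. The stated maps act transitively on such points, so we may take the point to be $(0,0,\phi_0)$. Put $n=2m$.

On $B$, write $1-\langle X,Q_\varepsilon\rangle$ as a sum of at most $\dim\mathcal U$ squares. Each square is at most $2$, so the functions being squared stay in a bounded subset of $\mathcal U$. Now substitute
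$$X=\tilde a(\tau)\phi^H,\qquad \phi=\frac{Q_\varepsilon^H\tilde a(\tau)}{\|Q_\varepsilon^H\tilde a(\tau)\|_2}.$$
For $y>0$ this gives
$$1-e^{-G_{Q_\varepsilon}(\theta,y)}=\sum_lh_{l,\varepsilon}(\theta,y^{1/m})^2 .$$
The $Q_\varepsilon$ are bounded. Hence the $h_{l,\varepsilon}$ are analytic on a fixed neighborhood of the origin, and each of their derivatives is bounded uniformly in $\varepsilon$.

Rescale as in the statement. A monomial of weight $j$ in $(x,Y)$ acquires the factor $\varepsilon^j$. Since $\sqrt{\eta_\varepsilon}\ge\sqrt c\,\varepsilon^3$, Taylor's theorem gives
$$h_{l,\varepsilon}/\sqrt{\eta_\varepsilon}=p_{l,\varepsilon}+o(1)$$
on compact sets, where $p_{l,\varepsilon}$ is a polynomial in $x,Y^{1/n}$ of weighted degree at most $3$. The sum of the squares of the left sides tends to $H$. Thus the $p_{l,\varepsilon}$ are bounded, and a convergent subsequence shows that $H\in\Sigma_n$. ∎

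#### Dual polynomials that converge to the model

Let $P(\tau)=\sum_{k\in\mathcal K}p_ke^{ik\tau}$ have real coefficients. Associate with it a matrix $Q$ with $\nu\in\{1,2\}$ columns:
$$\begin{aligned}
\nu=1:&\quad Q=\sqrt M\,(p_k), &\|Q^H\tilde a(\tau)\|_2^2&=\frac{|P(\tau)|^2}{\omega(y)};\\
\nu=2:&\quad Q=\sqrt{M/2}\,[(p_k)\ \ (p_{-k})], &\|Q^H\tilde a(\tau)\|_2^2&=\frac{|P(\tau)|^2+|P(-\tau)|^2}{2\omega(y)}.
\end{aligned}$$
Both expressions are even in $\theta$, and the second is also even in $y$. The case $\nu=2$ is needed only for Theorem 4.2.

Put $\beta_1=0$ and $\beta_2=\beta$. Call $P_0$ a *$\nu$-seed* if its matrix $Q_0$ satisfies $\|Q_0^Ha(z)\|_2<1$ on $\widehat{\mathbb C}\setminus\{1\}$, and if
$$\log P_0(\tau)=i\beta_\nu\tau-\gamma\tau^6+O(\tau^7)\qquad\text{for some }\gamma>0 .$$

**Lemma 5.3.** *Let $M\ge6$ and $t>1$, and let $P_0$ be a $\nu$-seed. There are $\lambda>0$ and matrices $Q_\varepsilon\to Q_0$ with the following properties for small $\varepsilon>0$.*

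1. *We have $\|Q_\varepsilon^Ha(z)\|_2\le1$ on the closed unit disk if $\nu=1$, and on $\widehat{\mathbb C}$ if $\nu=2$.*
2. *The functions $(\gamma\varepsilon^6)^{-1}G_{Q_\varepsilon}\big(\varepsilon x,\lambda(\varepsilon^3Y)^{1/\nu}\big)$ converge locally uniformly to $H_t$.*
3. *Equality in property 1 holds at exactly five points of the closed disk. Three of them are $\tau=0,\pm\varepsilon$. The rescaled coordinates of the five points tend to the zeros of $H_t$.*

*Proof.* By the Vandermonde determinant, the first six Taylor coefficients of $P$ in the variable $i\tau$ can be prescribed as arbitrary real numbers. We can therefore choose a family $P_\mu$ through $P_0$, analytic in $\mu\in\mathbb R^5$ near $0$, such that $\log P_\mu=i\beta_\nu\tau+A+iB$ with
$$\begin{aligned}
A(\tau)&=-\gamma(\mu_0+\mu_2\tau^2+\mu_4\tau^4+\tau^6)+O(|\mu||\tau|^6+|\tau|^8),\\
B(\tau)&=\mu_1\tau+\mu_3\tau^3/3+O(|\tau|^7).
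\end{aligned}$$
Here $A$ is even, $B$ is odd, and both have real Taylor coefficients. The corresponding function $G_Q$ is
$$G=\begin{cases}\frac12\log\omega-\operatorname{Re}A+\operatorname{Im}B,&\nu=1,\\[2pt]
\frac12\log\omega-\operatorname{Re}A-\frac12\log\cosh(2\beta y+2\operatorname{Im}B),&\nu=2.\end{cases}$$

Give $\theta$ weight $1$ and $y$ weight $3/\nu$. Give $\mu_0,\mu_2,\mu_4,\mu_1,\mu_3$ the weights $6,4,2,3,1$, respectively. Up to terms of weight at least $7$,
$$G=\begin{cases}-A(\theta)+B'(\theta)y+\beta^2y^2,&\nu=1,\\
-A(\theta)-2\beta B'(\theta)y^2+\frac13\big(\frac1M\sum_kk^4-\beta^4\big)y^4,&\nu=2.\end{cases}$$
The last coefficient is positive in both cases. Put $y=\lambda W^{1/\nu}$ for a suitable $\lambda>0$. Then $G$ is analytic in $(\theta,W,\mu)$, and for some $\kappa\ne0$,
$$G/\gamma=W^2+\kappa(\mu_1+\mu_3\theta^2)W+\mu_0+\mu_2\theta^2+\mu_4\theta^4+\theta^6+(\text{weight}\ge7). \tag{4}$$

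Substitute $\theta=\varepsilon x$, $W=\varepsilon^3Y$ and $\mu_j=\varepsilon^{\operatorname{wt}\mu_j}m_j$. Then $\tilde G=G/(\gamma\varepsilon^6)$ is analytic in $(x,Y,m,\varepsilon)$, including at $\varepsilon=0$. There it equals $Y^2+b(x)Y+c(x)$, where $m$ parametrizes all even quadratics $b$ and all even monic sextics $c$.

Impose six equations on the six unknowns $(m,Y_1)$:
$$\tilde G(0,0)=0,\qquad \tilde G=\partial_x\tilde G=0\ \text{ at }(1,0),\qquad \tilde G=\partial_Y\tilde G=\partial_x\tilde G=0\ \text{ at }(t,Y_1).$$
At $\varepsilon=0$ they are solved by $H_t$ and $Y_1=s(t)$.

Let $(\dot b,\dot c,\dot Y_1)$ be in the kernel of the Jacobian at this solution. The first three equations force the even quartic $\dot c$ to vanish. The last three give, in order, $\dot b(t)=0$, $\dot Y_1=0$ and $\dot b'(t)=0$. Hence $\dot b=0$. The implicit function theorem now gives a solution for small $\varepsilon$, which defines $Q_\varepsilon$. Property 2 follows.

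It remains to check the sign of $G$ for $W\ge0$. Put $\varrho=\max(|\theta|,W^{1/3})$ and fix a large constant $C$.

- For $C\varepsilon\le\varrho\le1/C$, equation (4) gives $G/\gamma=W^2+\theta^6+O(\varepsilon\varrho^5+\varrho^7)>0$.
- For $\varrho\le C\varepsilon$, we have $\tilde G\to H_t$ in $C^2$. The six equations and evenness in $x$ give five exact zeros, with the required first derivatives equal to zero. By Lemma 5.1(a), $\tilde G$ is positive at every other point.
- On the rest of the disk or sphere, the strict inequality for the seed persists by compactness.

This proves properties 1 and 3. ∎

#### A 1-seed for every $M\ge6$

For odd $M$, take
$$P_0=1-\sin^6\tfrac\tau2=\tfrac1{32}(22+15\cos\tau-6\cos2\tau+\cos3\tau).$$
For even $M$, take
$$P_0=\tfrac1{128}\big(150\cos\tfrac\tau2-25\cos\tfrac{3\tau}2+3\cos\tfrac{5\tau}2\big),\qquad\text{so that}\quad P_0'=-\tfrac{15}{16}\sin^5\tfrac\tau2 .$$
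In both cases $P_0=1-\gamma\tau^6+O(\tau^8)$ with $\gamma>0$, and $0\le P_0(\theta)<1$ for $0<|\theta|\le\pi$. The coefficients are symmetric, and
$$\sum_{k,l}|p_kp_l|(k+l)^2=2\sum_k|p_k|\sum_kk^2|p_k|<5 .$$
For $|j|\le d$ we have $\cosh jy-1\le(j/d)^2(\cosh dy-1)$. Therefore
$$|P_0(\tau)|^2=\sum_{k,l}p_kp_l\cos((k-l)\theta)\cosh((k+l)y)\le P_0(\theta)^2+\frac5{d^2}(\cosh dy-1).$$
On the other hand, $\omega(y)\ge1+\frac2M(\cosh dy-1)$, and $5/d^2<2/M$. Thus $|P_0|^2/\omega<1$ for $z\ne1$, including the limits $z=0,\infty$.

#### Completion of the proof

It suffices to treat $N=1$. For larger $N$, restrict the relaxation to the first column and pad $Q_\varepsilon$ with zeros.

Apply Lemma 5.2 to the unit ball $B$ of $\|\cdot\|_{\rm S}$, with $\phi_0=1$. The transformation in that lemma preserves $\|\cdot\|_{\mathbb A_\rho}$. Choose $t>1$ with $H_t\notin\Sigma_n$, and take $Q_\varepsilon$ from Lemma 5.3.

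Let $X_1,\dots,X_5$ be the five atoms with poles in the closed disk that satisfy $\langle X_k,Q_\varepsilon\rangle=1$. For small $\varepsilon$ their poles lie in $\mathbb A_\rho$. For $X=\sum_kc_kX_k$, the certificate $Q_\varepsilon$ shows that $\|X\|_{\mathbb A_\rho}=\sum_kc_k$ and that every optimal decomposition uses only these atoms. They are linearly independent, so the optimal decomposition is unique.

Suppose that, along a sequence $\varepsilon\to0$, some choice of positive $c_k$ gives $\|X\|_{\rm S}=\sum_kc_k$. Then some $Q'_\varepsilon$ in the polar of $B$ has $\langle X_k,Q'_\varepsilon\rangle=1$ for all $k$. The function $G'=G_{Q'_\varepsilon}$ is nonnegative for small $y\ge0$ and vanishes at the five poles. Also,
$$(Q'_\varepsilon)^H\tilde a(0)=Q_\varepsilon^H\tilde a(0)\to1 .$$

Near the origin $G'$ has uniformly bounded derivatives. Hence
$$G'(\varepsilon x,\lambda\varepsilon^3Y)=H^{(\varepsilon)}(x,Y)+O(\varepsilon^7),$$
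where $H^{(\varepsilon)}$ is a polynomial of weighted degree at most $6$. Let $\eta_\varepsilon$ be the largest modulus of its coefficients. Since $G'(0,0)=0$, we have $\eta_\varepsilon\to0$.

The function $G'-\frac12\log\omega$ is harmonic near the origin, so
$$\partial_\theta^2G'(0,0)+\partial_y^2G'(0,0)=2\beta^2 .$$
Consequently the coefficient of $x^2$ or of $Y^2$ is at least $c\varepsilon^6$, and $\eta_\varepsilon\ge c\varepsilon^6$.

A subsequence of $H^{(\varepsilon)}/\eta_\varepsilon$ converges to a nonzero polynomial $H$. It is nonnegative on $Y\ge0$ and vanishes at the five zeros of $H_t$. By Lemma 5.1(b), it is a positive multiple of $H_t$. By Lemma 5.2, it lies in $\Sigma_n$. This contradicts the choice of $t$. ∎

### 5.2 Proof for Theorem 4.2

It suffices to construct a 2-seed for all large $M$. To see this, suppose that $\|\cdot\|_{\mathcal Z}$ is semidefinite, and restrict it to the first two columns. The matrices $Q_\varepsilon$ of Lemma 5.3 are dual feasible on the whole sphere, so they lie in the polar of its unit ball, also after the transformation in Lemma 5.2. That lemma, with $\phi_0=(1,1)^\top/\sqrt2$ and $\eta_\varepsilon=\gamma\varepsilon^6$, gives $H_t\in\Sigma_n$ for every $t>1$. This contradicts Lemma 5.1(c).

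Write $\beta=k_0+\kappa$ with $k_0\in d/2+\mathbb Z$ and $0\le\kappa<1$. For an integer $L$, define
$$\chi(\tau)=e^{-i\kappa\tau}\sum_{j=0}^6\binom\kappa j(e^{i\tau}-1)^j,\qquad E(\tau)=\chi(\tau)\big(1-\sin^6\tfrac\tau2\big)^L,\qquad P_0=e^{i\beta\tau}E .$$
Uniformly in $\kappa$, we have $\chi=1+O(\tau^7)$. Hence $P_0$ has the expansion required of a seed, with $\gamma=L/64$.

There are absolute constants $\eta,c>0$ such that $|1-\sin^6(\tau/2)|\le e^{-c|\tau|^6}$ on the wedge $|y|\le\eta|\theta|\le\eta\pi$. This follows from Taylor's theorem near $0$ and from continuity elsewhere. On the same wedge, $|\chi|\le e^{C|\tau|^6}$. Fix an absolute $L$ so large that $|E|<1$ on the wedge except at $0$.

Outside the wedge, with $|\theta|\le\pi$, we have $|\tau|\le C|y|$. Since $E=1+O(\tau^6)$ and $E$ has bounded exponential type, there is an absolute constant $C_1$ such that there
$$\log|E(\pm\tau)|^2\le C_1\min(y^4,|y|). \tag{5}$$

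The coefficients of $P_0$ are real, and its frequencies lie in $k_0+\{-3L,\dots,3L+6\}$. Since $\beta<0.29M$, they belong to $\mathcal K$ for large $M$. Moreover,
$$\|Q_0^H\tilde a(\tau)\|_2^2\le\max_\pm|E(\pm\tau)|^2\,\frac{\cosh2\beta y}{\omega(y)}. \tag{6}$$

The mean of $k^4$ over $\mathcal K$ is $(M^2-1)(3M^2-7)/240$, which is at least $\frac32\beta^4$ for $M\ge3$. By log-convexity of moments, the mean of $k^{2j}$ is at least $(3/2)^{j-1}\beta^{2j}$ for $j\ge1$. With $u=2\beta y$, it follows that
$$\omega(y)\ge1+\tfrac23\big(\cosh(\sqrt{3/2}\,u)-1\big).$$
Therefore
$$\log\frac{\omega(y)}{\cosh u}\ge c\min(u^4,|u|)\ge2c\beta\min(y^4,|y|).$$

Take $M$ so large that $2c\beta>C_1$. The right side of (6) is then less than $1$ on the punctured wedge and, by (5), outside the wedge. It tends to $0$ as $|y|\to\infty$. Thus $P_0$ is a 2-seed. ∎

### 5.3 Proof for Theorem 4.3

Put $q(z)=Q^Hv(z)$ and $f(z)=w(|z|^2)-|q(z)|^2$. Dual feasibility means that $f\ge0$ on $\mathbb C$. Equivalently, this inequality holds on the closed unit disk for both $Q$ and $JQ$.

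The functions (2) are nonnegative on their cell, and (3) gives $T\succeq QQ^H$. So (3) implies dual feasibility. For the converse, take $T=QQ^H$. We must prove that $f\ge0$ on $\mathbb C$ implies $f\in\mathcal C_c$ for each cell.

Fix a small absolute constant $\sigma>0$ and set $\delta=\sigma^5$. Implied constants below are absolute and independent of $\sigma$, except in the bounds on degrees and on the integer $L$.

Let $\bar q$ be the polynomial with conjugated coefficients, and put
$$F(z,\zeta)=w(z\zeta)-q(z)\bar q(\zeta).$$
Then $f(z)=F(z,\bar z)$, which extends $f$ to complex values of the chart coordinates.

#### Step 1: the local shape of $f$

Fix a cell, and let
$$\psi(\xi_1,\xi_2)=\ell f\big(z_c+\ell(\xi_1+i\xi_2)\big).$$
For $|z|\le|z_c|+\ell/2$ we have $|q(z)|^2\le w(|z|^2)\le C/\ell$. Hence $\psi$ is bounded on the complex polydisk of radius $1/4$. Its derivatives of order at most three are therefore bounded on the polydisk of radius $1/8$. Since $\psi\ge0$ on $\mathbb R^2$,
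$$|\nabla\psi(0)|\le C\sqrt{\psi(0)}.$$

We claim that there is an absolute $c_0>0$ such that
$$\psi(0)\le\sigma^4\quad\Longrightarrow\quad\Delta\psi(0)\ge c_0. \tag{7}$$
At $z_c$ we have
$$\tfrac14\Delta f=\|v'\|^2-|q'|^2,\qquad |q'|^2=\frac{|v^Hv'-\partial_zf|^2}{\|v\|^2-f}.$$
Here $\|v\|^2\asymp1/\ell$ and $\|v'\|^2\le C/\ell^3$. Under the hypothesis of (7), $f\le\sigma^4/\ell$ and $|\partial_zf|\le C\sigma^2/\ell^2$. Thus
$$\Delta\psi(0)=4\ell^3\min_{\alpha\in\mathbb C}\|v'-\alpha v\|^2+O(\sigma^2).$$

If $|z_c|\le1/2$, then $\ell\ge1/2$, and the first two coordinates show that the minimum is at least $1/2$. Otherwise use the coordinates $z_c^{m-1}(m-\alpha z_c)$ with $0\le m\le\max(1,\lfloor1/\ell\rfloor-1)$. In this range $|z_c|^{m-1}\ge c$, so the minimum is at least $c/\ell^3$. This proves (7).

#### Step 2: certificates on a chart

Coefficients in $x$ are understood to be real polynomials, or real trigonometric polynomials in the polar chart.

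Let $p(x,y)$ have degree at most $2d$ in $y$. Suppose that $|p-1|\le1/4$ for $x$ in the real range of the chart and complex $|y|\le2$. Then $p-1=\sum_ke_k(x)y^k$ with $|e_k|\le2^{-k-2}$, and
$$p-\tfrac12=\sum_{k,\pm}\tfrac12\big(2^{-k-2}\pm e_k(x)\big)(1\pm y^k)+\text{a nonnegative constant}. \tag{8}$$

If $\psi(0)>\sigma^4$, then $f/f(z_c)=1+O(\sigma)$ on this domain in a Cartesian chart, and (8) gives $f\in\mathcal C_c$. From now on, assume that $\psi(0)\le\sigma^4$.

We will rescale $f$ by a positive factor to a function $h(x,Y)$, where $Y=\vartheta y$ and $0<\vartheta\le1$, such that
$$|h(x,Y)-Y^2|\le\tfrac14\qquad\text{for }x\in\mathcal D,\ |Y|\le4. \tag{9}$$
Here $\mathcal D$ is a complex disk or strip containing the real range of $x$.

For $|Y|\le3$, Cauchy's estimates give $|h_Y-2Y|\le1/4$ and $|h_{YY}-2|\le1/2$. By Rouché's theorem, $h_Y(x,\cdot)$ has a unique zero $\Gamma(x)$ in $|Y|<1$. It is holomorphic in $x$, real for real $x$, and satisfies $|\Gamma|\le1/8$.

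Put $g(x)=h(x,\Gamma(x))$. Then $|g|\le1$ on $\mathcal D$. For real $x$, the value $g(x)\ge0$ is the minimum of $h(x,\cdot)$ on $[-3,3]$.

**Lemma 5.4.** *Assume (9). Suppose that a real polynomial, or trigonometric polynomial, $\tilde\Gamma$ of degree $D_0$ satisfies $|\tilde\Gamma-\Gamma|\le g/3$ on the real range of $x$. Then $h$ belongs to the cone of the chart whenever $D\ge4M(D_0+1)$.*

*Proof.* Expand
$$h=h_0(x)+h_1(x)(Y-\tilde\Gamma)+h_2(x,Y)(Y-\tilde\Gamma)^2 .$$
Each $h_j$ has degree at most $2d(D_0+1)$ in $x$. On the real range, $h_0\ge g$ and $|h_1|\le\frac52|\tilde\Gamma-\Gamma|\le g$. Hence $h_1^2\le h_0$. The integral form of the remainder gives $|h_2-1|\le1/4$ for complex $|Y|\le2$. Now write
$$h=\tfrac12(Y-\tilde\Gamma+h_1)^2+\big(h_0-\tfrac12h_1^2\big)+\big(h_2-\tfrac12\big)(Y-\tilde\Gamma)^2 ,$$
and apply (8) to $h_2$. Every term has the form (2). ∎

#### Step 3: approximating the curve of minimizers

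**Lemma 5.5.** *Let $R\ge100$ and let $L\ge1$ be an integer. Let $\Gamma$ and $g$ be holomorphic and bounded by $1$ on $|x|\le R$, with $\Gamma$ real on $[-1,1]$. Suppose that $|g(x_0)|\ge R^{-L}$ for some $x_0\in[-1,1]$. Then a real polynomial $\tilde\Gamma$ of degree at most $8L$ satisfies $|\tilde\Gamma-\Gamma|\le|g|/50$ on $[-1,1]$.*

*Proof.* Let $\Pi$ be the monic polynomial whose zeros are those of $g$ in $|x|\le4$, with multiplicity, and let $k$ be its degree. The maximum principle gives $|g/\Pi|\le(R-4)^{-k}\le1$. Since $|\Pi(x_0)|\le5^k$,
$$R^{-L}\le\Big(\frac5{R-4}\Big)^k\le R^{-k/2}.$$
So $k\le2L$, and $|g(x_0)/\Pi(x_0)|\ge R^{-2L}$.

The function $-\log|g/\Pi|$ is nonnegative and harmonic on $|x|<4$. Harnack's inequality, with constant $(5/3)^2<3$, gives $|g|\ge R^{-6L}|\Pi|$ on $[-1,1]$.

Interpolate $\Gamma$ at the zeros of $x^{6L+1}\Pi(x)$, with multiplicity. The interpolant has degree at most $8L$. Hermite's remainder integral over $|x|=R$ bounds its error on $[-1,1]$ by
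$$2R^{-6L-1}|\Pi|\le|g|/50 .$$
Taking real parts of the coefficients finishes the proof. ∎

#### Step 4: a lower bound for $f$

Let $\Lambda$ be the minimum of $\max(|z_0|,1/|z_0|)$ over the nonzero roots $z_0$ of $q$. Set $\Lambda=\infty$ if $q$ is zero or a multiple of a monomial.

**Lemma 5.6.** *If $\Lambda<\infty$, there is a set $\mathcal E$ of at most $2M^2$ points such that*
$$f(z)\ge\Big(\frac\kappa{2\Lambda}\Big)^{CM^2}$$
*whenever $|z|\le2$, $0<\kappa\le1$ and $\operatorname{dist}(z,\mathcal E)\ge\kappa$.*

*Proof.* Let $\mathcal R(z)$ be the Sylvester resultant in $\zeta$ of $F$ and $\partial_\zeta F$, with formal degrees $d$ and $d-1$. It is a polynomial of degree at most $2M^2$.

Let $z_0$ be a root of $q$ attaining $\Lambda$. Then $F(z_0,\zeta)=w(z_0\zeta)$, so
$$\mathcal R(z_0)=z_0^{d^2}\operatorname{Res}(w,w').$$
The last factor is a nonzero integer, because $w$ has simple roots. Thus $|\mathcal R(z_0)|\ge\Lambda^{-M^2}$.

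Let $\mathcal E$ be the zero set of $\mathcal R$. For $z$ as in the statement and $e\in\mathcal E$, we have $|z-e|/|z_0-e|\ge\kappa/(\Lambda+3)$. Hence
$$|\mathcal R(z)|\ge\Lambda^{-M^2}\Big(\frac\kappa{\Lambda+3}\Big)^{2M^2}.$$

For an upper bound, feasibility on the unit circle gives $\|Q\|_2^2\le M$. So for $|z|\le2$, the entries of the Sylvester matrix are at most $C^M$. The resultant is a combination of $F$ and $\partial_\zeta F$ with coefficients formed from cofactors of that matrix. Evaluating at $\zeta=\bar z$ gives
$$|\mathcal R(z)|\le C^{M^2}\big(f(z)+|\nabla f(z)|\big).$$

On $|z|\le3$, the function $f$ is nonnegative, and it and its second derivatives are at most $C^M$. Therefore $f+|\nabla f|\le C^M\sqrt f$ on $|z|\le2$, after enlarging $C$. Combining the bounds proves the lemma. ∎

#### Step 5: the case $\Lambda\le M^4\sigma^{-24}$

By (7), one coordinate direction has second derivative $b\ge c_0/2$ for $\psi$ at $0$. Use the Cartesian chart in which $y$ runs along that direction, and put
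$$Y=\frac\delta\sigma\,y,\qquad h=\frac{2\ell f}{b\sigma^2}.$$
We have $\psi(0)\le\sigma^4$ and $\nabla\psi(0)=O(\sigma^2)$. Taylor's theorem gives $h=Y^2+O(\sigma)$ for complex $|x|\le100$ and $|Y|\le4$. So (9) holds, regardless of $\Lambda$.

The cell has side at least $2\delta/M$. Hence for some $x_0\in[-1,1]$, the line $x=x_0$ in the $z$-plane is at distance at least $\delta/(4M^3)$ from $\mathcal E$. Since $h\ge f/M$, Lemma 5.6 gives
$$g(x_0)\ge100^{-L},\qquad L=O(M^2\log M).$$
Lemmas 5.5 and 5.4 now give $f\in\mathcal C_c$ with $D=O(M^3\log M)$.

#### Step 6: the case $\Lambda>M^4\sigma^{-24}$

Here $q$ is close to a monomial. Factor it as
$$q(z)=\alpha z^j\prod_{0<|z_l|\le1/\Lambda}\Big(1-\frac{z_l}z\Big)\prod_{|z_l|\ge\Lambda}\Big(1-\frac z{z_l}\Big).$$
Evaluation at $z=1$ gives $|\alpha|^2\le2M$. Put $f_*(r)=w(r^2)-|\alpha|^2r^{2j}$.

For complex $r$ and $x$ with $1/8\le|r|\le1+1/M$ and $|\operatorname{Im}x|\le\frac12\log\Lambda$, each factor in the products is $1+O(\Lambda^{-1/2})$ at $z=re^{\pm ix}$. Therefore
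$$F(re^{ix},re^{-ix})=f_*(r)+O(M^2\Lambda^{-1/2})=f_*(r)+O(\sigma^{12}). \tag{10}$$
The maximum principle applied to $q-\alpha z^j$ also gives $f(z)=f_*(|z|)+O(\sigma^{12})$ on the closed unit disk.

*Cells with $|z_c|\le1/4$.* We claim that
$$f(z)\ge|z|^2-O(\sigma^{12})\qquad\text{for }|z|^2\le1/10 .$$
If $j=0$, this follows from $f_*(r)\ge f_*(0)+r^2$. If $j\ge1$, the inequality $f_*(2^{-1/2})\ge-1$ gives $|\alpha|^2\le3\cdot2^j$. Then $f_*(r)\ge2/5$ for $r^2\le1/10$, which proves the claim.

Use the chart of Step 5. One of the lines $x=\pm1$ is at distance at least $3\delta/4$ from the origin. At its point $Y=\Gamma(x)$ we have $f\ge\sigma^{10}/2$. Lemmas 5.5 and 5.4 therefore apply with $L=O(1)$.

*Cells with $|z_c|>1/4$.* Use the polar chart. By (10) and Cauchy's estimate, the second angular derivative of $f$ at $z_c$ is $O(\sigma^{12})$. The polar formula for the Laplacian, together with (7) and $\nabla\psi(0)=O(\sigma^2)$, gives
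$$b:=\ell^3\partial_r^2f(z_c)\ge c_0/2 .$$
Put $Y=2\delta y/\sigma$ and $h=2\ell f/(b\sigma^2)$. At $x=\arg z_c$, we have $h=Y^2+O(\sigma)$ as in Step 5. By (10), changing $x$ changes $h$ by $O(\sigma^{10})$. So (9) holds on the strip $|\operatorname{Im}x|\le\frac12\log\Lambda$.

If $\Lambda=\infty$, then $\Gamma$ is constant, and Lemma 5.4 applies with $\tilde\Gamma=\Gamma$. Otherwise use periodicity to write
$$\Gamma(x)=\Gamma_1(\cos x)+\sin x\;\Gamma_2(\cos x),\qquad g(x)g(-x)=g_1(\cos x).$$
The image of the strip under the cosine contains the disk of radius $R=\Lambda^{1/2}/3$. The functions $\Gamma_1,\Gamma_2,g_1$ are holomorphic and bounded by $1$ there. For $\Gamma_2$, this uses the maximum principle and $|\sin x|\ge1$ on the boundary of the strip.

Choose $x_0\in[0,\pi]$ so that the rays at angles $\pm x_0$, restricted to $r\ge1/8$, are at distance at least $c/M^2$ from $\mathcal E$. Since $\Lambda\ge M^4$, Lemma 5.6 gives
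$$g_1(\cos x_0)\ge R^{-L},\qquad L=O(M^2),$$
uniformly in $\Lambda$.

Apply Lemma 5.5 to $(\Gamma_1,g_1)$ and to $(\Gamma_2,g_1)$. This gives a real trigonometric polynomial $\tilde\Gamma$ of degree at most $8L+1$ with
$$|\tilde\Gamma(x)-\Gamma(x)|\le g_1(\cos x)/25\le g(x)/25$$
for real $x$. Lemma 5.4 gives $f\in\mathcal C_c$ with $D=O(M^3)$.

All cases are now covered. There are $O(M)$ cells, each with $O(M)$ matrix polynomials, so (3) has the stated size. ∎

## 6 Conclusion

The atomic norm of the damped model in [1] has no semidefinite form once $M\ge6$, and every semidefinite relaxation has a gap on some five-mode signal. Any SDP method for that model must therefore approximate the norm or replace it, as NNM does. For one channel, dropping the stability constraint restores an exact SDP of polynomial size. For two or more channels and long records, it does not.

The SDP (3) is too large to compete with grid-based methods, and we have not tested it numerically. Its smallest possible size is open. So are the short records not covered by Theorems 4.1 and 4.2, and the question of whether fewer than five modes suffice in Theorem 4.1.
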